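\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\eb}{[e]}
\newcommand{\ed}{\langle e\rangle}
\newcommand{\M}{\hat K}
\newcommand{\Int}{\mathit{int}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\up}{{\uparrow}}
\newcommand{\wit}{\mathit{wit}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\DL}{\mathsf{DL}}
\newcommand{\CM}{\mathsf{CM}}
\newcommand{\SEL}{\mathsf{SEL}_{K,\Box,B}}
\newcommand{\RB}{\mathrm{RB}}
\newcommand{\wF}{\mathrm{wF}}
\newcommand{\CB}{\mathrm{CB}}

\title{Logic, Category, and Measure for\\ Knowledge, Effort, and Belief}
\author{Claude}
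\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bjorndahl and \"Ozg\"un axiomatize knowledge, knowability, and belief in
topological subset spaces, interpreting belief as truth outside a nowhere dense
set. We extend their completeness theorem to the language that also contains the
effort modality of Moss and Parikh, and to belief as truth modulo any
\emph{local} ideal of sets. Each combination of their principles of responsible
belief, weak factivity, and confident belief yields a strongly complete,
decidable logic with the finite model property. For a single agent, effort can
be eliminated exactly when all three principles are adopted. We then axiomatize
the joint logic of belief as comeager truth and belief as probability one. Given
a Polish space and finitely many Borel probability measures of full support, our
system is strongly complete for this one structure if and only if there is a
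nonempty open set, without isolated points, on which the measures are pairwise
singular. This covers the real line with its meager and Lebesgue null sets.
Under the same condition, restricting to Borel valuations adds one axiom scheme.
\end{abstract}

\section{Introduction}

An agent is often certain of more than her evidence entails. One explanation is
that she disregards some of the possibilities left open by that evidence because,
taken together, they are negligible. Mathematics supplies three classical
standards for this: a set may be nowhere dense, meager, or of measure zero.
Bjorndahl and \"Ozg\"un \cite{BO} reach the first standard, also studied in
\cite{BBOS}, by a logical route. They revise Stalnaker's postulates \cite{St} so
as to separate what is known ($K$) from what is knowable ($\Box$), derive the
equivalence $B\phi\leftrightarrow K\Diamond\Box\phi$, and prove that the resulting
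system $\SEL$ is sound and complete for topological subset models. They also
prove completeness for weaker systems in which belief is not definable.

These theorems describe an agent whose evidence stays fixed. None of the three
modalities changes it, and so, as noted in \cite{BO}, the formula
$\Box(p\land\lnot Kp)$ is satisfiable even though $p\land\lnot Kp$ can never be
known. The theorems also leave out category and measure. Every belief system for
topological subset models in \cite{BO} contains the principle
$B\phi\to B\Box\phi$, which fails for both of these standards on the real line.
In this paper we remove both restrictions.

We draw on two bodies of work. The first concerns the \emph{effort} modality of
Moss and Parikh \cite{MP}, which ranges over the ways in which evidence can
improve. Its logic over topological spaces was axiomatized by Georgatos
\cite{Ge}; see also \cite{DMP}. Baltag, \"Ozg\"un, and Vargas Sandoval \cite{BOV}
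gave another axiomatization and showed that effort can be eliminated in favor of
$K$ and $\Box$. Since belief is definable in $\SEL$, their work already shows how
to add effort to that particular system. For the weaker notions of belief no such
elimination is possible (Proposition~\ref{pro:elim}). Effort has also been
combined with a different notion of belief, based on a learner's conjectures,
in \cite{DLLT}.

The second concerns completeness for a single space. McKinsey and Tarski
\cite{MT} proved that $\mathsf{S4}$ is the logic of each separable metric space
without isolated points. Kremer \cite{Kr} obtained strong completeness, and
Goldblatt and Hodkinson \cite{GH} added the universal modality for
zero-dimensional spaces. Baltag, Bezhanishvili, and Fern\'andez Gonz\'alez
\cite{BBF} proved analogues of the McKinsey--Tarski theorem for the semantics of
\cite{BBOS}. Measure and category have been treated by passing to a quotient
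algebra: modulo null sets by Fern\'andez-Duque \cite{FD} and Lando \cite{La}, and
modulo meager sets by Bezhanishvili and Fern\'andez-Duque \cite{BFD}. The
ordinary interior operator does not descend to these quotients, and each of them
accommodates only one standard of negligibility. We keep the points of the space,
so that interior, category, and measure can occur in the same formula.

Our first result, Theorem~\ref{thm:main}, is a strongly complete and decidable
axiomatization of knowledge, knowability, belief, and effort, for finitely many
agents who share their evidence. Each agent's negligible sets form a local ideal,
and she may adopt any subset of three principles from \cite{BO}. The completeness
theorem for $\SEL$ is the special case with one agent, all three principles, and
no effort. Only one new axiom concerns belief specifically: the agent believes
that any fact she could come to believe is true.

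Our second result, Theorem~\ref{thm:polish}, realizes one of these systems in
classical analysis. On a fixed Polish space, let one agent neglect the meager
sets, and let the others neglect the null sets of Borel probability measures of
full support. We determine exactly when the system is strongly complete for this
structure, both for arbitrary valuations and, with one extra scheme, for Borel
valuations. For a single measure the condition is just that the isolated points
are not dense.

Section~\ref{sec:keb} recalls the systems of \cite{BO} and defines our models.
Section~\ref{sec:ext} presents the extended systems and proves them complete.
Section~\ref{sec:cm} treats category and measure, and Section~\ref{sec:dis}
discusses the scope of the results.

\section{Knowledge, Effort, and Belief}\label{sec:keb}

Fix a countably infinite set of primitive propositions $p$ and a finite nonempty
set of agents $a$. Formulas are generated by
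\[
\phi ::= p \mid \lnot\phi \mid \phi\land\phi \mid K\phi \mid \Box\phi
\mid B_a\phi \mid \eb\phi .
\]
The agents have the same evidence, so only belief carries an index, which we omit
when a statement concerns one agent at a time. The duals of $K$, $\Box$, and $\eb$
are $\M$, $\Diamond$, and $\ed$. We read $\ed\phi$ as ``some further evidence would
make $\phi$ true''. A formula without $\eb$ is \textbf{static}.

All our systems contain classical propositional logic and are closed under modus
ponens and necessitation for each of their modalities. A set of formulas is
\emph{consistent} if no finite conjunction of its members is refutable. A system
is \emph{strongly complete} for a class of models if every consistent set is
satisfiable in that class, and \emph{complete} if every finite consistent set is.

\subsection{Bjorndahl and \"Ozg\"un's systems}

The underlying logic of knowledge and knowability, due to Bjorndahl \cite{Bj},
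consists of $\mathsf{S5}$ for $K$, $\mathsf{S4}$ for $\Box$, and the scheme
$K\phi\to\Box\phi$. Table~\ref{tbl:static} lists the principles for belief used in
\cite{BO}.

\begin{table}[htp]
\centering
\begin{tabular}{lll}
\toprule
(K$_B$) & $\vdash B(\phi\to\psi)\to(B\phi\to B\psi)$ & Distribution\\
(sPI) & $\vdash B\phi\to KB\phi$ & Strong positive introspection\\
(KB) & $\vdash K\phi\to B\phi$ & Knowledge implies belief\\
\midrule
(RB) & $\vdash B\phi\to B\Box\phi$ & Responsible belief\\
(wF) & $\vdash B\phi\to\Diamond\phi$ & Weak factivity\\
(CB) & $\vdash B(\Box\phi\lor\Box\lnot\Box\phi)$ & Confident belief\\
\bottomrule
\end{tabular}
\caption{Static schemes for belief}\label{tbl:static}
\end{table}

We treat the last three as optional. A \textbf{profile} $S$ assigns to each agent
a set $S_a\subseteq\{\RB,\wF,\CB\}$. The static system $\SL_S$ adds to Bjorndahl's
logic, for each $B_a$, the first three schemes and those in $S_a$. With one agent,
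$\SL_{\{\RB,\wF,\CB\}}$ is $\SEL$, and $\SL_{\{\RB\}}$ is the weaker system called
$\mathsf{EL}_{K,\Box,B}$ in \cite{BO}.

\subsection{Ideal subset models}

An \emph{ideal} on a topological space $X$ is a nonempty family $\cI$ of subsets
of $X$ closed under subsets and finite unions; we allow $X\in\cI$. It is
\textbf{local} if $A\in\cI$ whenever each point of $A$ has an open neighborhood
$O$ with $A\cap O\in\cI$. Topologists call such ideals \emph{compatible} with the
topology \cite{JH}. In a second countable space, every ideal closed under
countable unions is local.

An \textbf{ideal subset model} consists of a nonempty space $X$, a local ideal
$\cI_a$ for each agent, and a valuation $v$ assigning a subset of $X$ to each $p$.
Formulas are evaluated at \emph{scenarios} $(x,U)$, where $U$ is open and
$x\in U$. The \emph{range} $U$ represents the current evidence. Write
$\val\phi^U=\{x\in U:(x,U)\models\phi\}$. The Boolean clauses are classical, and
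\[
\begin{array}{lcl}
(x,U)\models p & \text{iff} & x\in v(p)\\
(x,U)\models K\phi & \text{iff} & \val\phi^U=U\\
(x,U)\models \Box\phi & \text{iff} & x\in\Int(\val\phi^U)\\
(x,U)\models B_a\phi & \text{iff} & U\setminus\val\phi^U\in\cI_a\\
(x,U)\models \eb\phi & \text{iff} & (x,U')\models\phi
  \text{ for all open $U'$ with } x\in U'\subseteq U.
\end{array}
\]
A formula is \emph{valid} in a model if it is true at every scenario. We associate
a condition on ideals with each optional scheme:
\[
\begin{array}{ll}
(\RB) & A\in\cI \text{ implies } \cl(A)\in\cI;\\
(\wF) & \cI \text{ contains no nonempty open set;}\\
(\CB) & \cI \text{ contains every nowhere dense set.}
\end{array}
\]
An \textbf{$S$-model} is an ideal subset model in which each $\cI_a$ meets the
conditions named in $S_a$.

\begin{proposition}\label{pro:ideal}
Each condition validates the scheme of the same name. The nowhere dense sets form
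a local ideal, and this is the only ideal meeting all three conditions. For this
ideal, $B\phi\leftrightarrow K\Diamond\Box\phi$ is valid.
\end{proposition}

\begin{proof}
Let $A=U\setminus\val\phi^U$. For (RB), observe that
$U\setminus\val{\Box\phi}^U=U\cap\cl(A)$. For (wF), if $\Diamond\phi$ fails at a
point of $U$, then $A$ includes a nonempty open set. For (CB), the disjunction
fails only on the boundary of the open set $\val{\Box\phi}^U$, which is nowhere
dense.

The nowhere dense sets form an ideal meeting the three conditions. If $A$ is not
nowhere dense, choose $x\in A\cap\Int(\cl(A))$. For every open $O\ni x$, the
closure of $A\cap O$ includes the nonempty open set $O\cap\Int(\cl(A))$. This
proves locality. If $\cI$ meets (RB) and (wF) and $A\in\cI$, then $\Int(\cl(A))$
belongs to $\cI$ and so is empty; with (CB) this proves uniqueness. Finally,
$U\setminus\val\phi^U$ is nowhere dense iff $\Int(\val\phi^U)$ is dense in $U$.
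\end{proof}

With one agent and all three conditions, then, we recover exactly the models and
semantics for $\SEL$. The weaker semantics of \cite{BO} are also given by local
ideals, as we explain in Section~\ref{sec:weak}.

Some formulas have a truth value that does not depend on the range. Abbreviate
$\ed B_a\alpha$ by $\boxdot_a\alpha$, read ``$a$ could come to believe $\alpha$'',
and define the \textbf{local formulas} by
\[
\alpha ::= p\mid\lnot\alpha\mid\alpha\land\alpha\mid\Box\alpha\mid\boxdot_a\alpha .
\]
From now on $\alpha,\beta,\gamma$ denote local formulas. Define $|\alpha|\subseteq X$
by $|p|=v(p)$, the Boolean clauses, and
\[
|\Box\alpha|=\Int(|\alpha|),\qquad
|\boxdot_a\alpha|=\bigcup\{O\text{ open}: O\setminus|\alpha|\in\cI_a\}.
\]
Since ranges are open and ideals are closed under subsets, induction on $\alpha$
gives
\begin{equation}\label{eq:local}
\val\alpha^U=|\alpha|\cap U .
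\end{equation}
The dual of $\boxdot_a$ is the classical \emph{local function} of the ideal
$\cI_a$ \cite{JH}.

\section{The Systems Extended}\label{sec:ext}

The dynamic system $\DL_S$ consists of the schemes of $\SL_S$, now instantiated in
the whole language, together with those of Table~\ref{tbl:dyn}. Scheme (Tr) is
adopted for each agent.

\begin{table}[htp]
\centering
\begin{tabular}{lll}
\toprule
(K$_e$) & $\vdash\eb(\phi\to\psi)\to(\eb\phi\to\eb\psi)$ & Distribution\\
(T$_e$) & $\vdash\eb\phi\to\phi$ & Reflexivity\\
(Per) & $\vdash\alpha\to\eb\alpha$ & Persistence\\
(CA) & $\vdash K\eb\phi\to\eb K\phi$ & Cross axiom\\
(Kn) & $\vdash\Box\alpha\leftrightarrow\ed K\alpha$ & Knowability\\
(Un) & $\vdash\ed(K\beta\land\phi)\land\M(\Box\beta\land\gamma)
       \to\ed(K\beta\land\ed\phi\land\M\gamma)$ & Union\\
(Tr) & $\vdash B(\boxdot\alpha\to\alpha)$ & Self-trust\\
\bottomrule
\end{tabular}
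\caption{Schemes for effort; $\alpha,\beta,\gamma$ are local}\label{tbl:dyn}
\end{table}

The first six schemes are versions of familiar principles of subset space logic
\cite{MP,Ge,DMP,BOV}. Self-trust says that the agent is sure that true evidence
will not lead her to a false belief about a local fact. She may nevertheless be
misled, but she regards the worlds where this happens as negligible.

\begin{theorem}\label{thm:main}
For every profile $S$, the system $\DL_S$ is sound and strongly complete for the
class of $S$-models. It is complete for finite $S$-models, and it is decidable.
Its static theorems are exactly the theorems of $\SL_S$, which is strongly
complete for $S$-models in the static language.
\end{theorem}

\subsection{Technical results}

\begin{lemma}\label{lem:sound}
Every theorem of $\DL_S$ is valid in every $S$-model.
\end{lemma}

\begin{proof}
The rules preserve validity in a model. The optional schemes are covered by
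Proposition~\ref{pro:ideal}. The other schemes of $\SL_S$, as well as (K$_e$),
(T$_e$), and (CA), follow directly from the semantic clauses, while (Per) and (Kn)
follow from \eqref{eq:local}.

Suppose that the antecedent of (Un) holds at $(x,U)$, with $U'$ witnessing the
first conjunct. The range $U\cap\Int(|\beta|)$ includes $U'$ and, by the second
conjunct, meets $|\gamma|$. It therefore witnesses the consequent.

For (Tr), let $A=|\boxdot\alpha|\setminus|\alpha|$. Each point of $A$ has an open
neighborhood $O$ with $O\setminus|\alpha|\in\cI$, and hence with $A\cap O\in\cI$.
By locality, $A\in\cI$.
\end{proof}

Although belief need not be definable from knowledge and knowability, believing a
local fact always amounts to knowing that one could come to believe it.

\begin{lemma}\label{lem:der}
The following are provable in $\DL_S$:
\[
\text{\emph{(a)} } B\alpha\leftrightarrow K\boxdot\alpha,\qquad
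\text{\emph{(b)} } \boxdot\alpha\leftrightarrow\Box\boxdot\alpha,\qquad
\text{\emph{(c)} } \Box\beta\land B(\beta\to\alpha)\to\boxdot\alpha .
\]
\end{lemma}

\begin{proof}
(a) By (sPI) and (T$_e$), $B\alpha$ implies $K\ed B\alpha$. Conversely,
$K\boxdot\alpha$ implies $B\boxdot\alpha$ by (KB), and hence $B\alpha$ by (Tr).

(b) By (a), $\ed B\alpha$ is equivalent to $\ed K\boxdot\alpha$. Apply (Kn).

(c) Put $\gamma=\beta\land\boxdot(\beta\to\alpha)$. By (T$_e$) and (b), the
antecedent implies $\Box\gamma$, and so $\ed K\gamma$. By (a) and (KB), $K\gamma$
implies $B\beta\land B(\beta\to\alpha)$, and so $B\alpha$. Thus the antecedent
implies $\ed B\alpha$.
\end{proof}

Call a formula \textbf{flat} if it is a Boolean combination of formulas $\alpha$
and $K\beta$. The next lemma adapts the normal form method of \cite{Ge,BOV}. In
the absence of belief, equivalence \eqref{eq:red} is the reduction behind the
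elimination of effort in \cite{BOV}.

\begin{lemma}\label{lem:flat}
From any formula one can compute a flat formula provably equivalent to it in
$\DL_S$.
\end{lemma}

\begin{proof}
We first derive, for every $n\ge0$,
\begin{equation}\label{eq:red}
\ed\Bigl(\alpha\land K\beta\land\bigwedge_{i=1}^n\M\gamma_i\Bigr)
\ \leftrightarrow\
\alpha\land\Box\beta\land\bigwedge_{i=1}^n\M(\Box\beta\land\gamma_i).
\end{equation}
By (Per) and (CA) we have $\vdash K\lnot\gamma\to\eb K\lnot\gamma$, that is,
\begin{equation}\label{eq:back}
\vdash\ed\M\gamma\to\M\gamma .
\end{equation}
The left side of \eqref{eq:red} implies $\alpha$ by (Per) for $\lnot\alpha$, and
$\Box\beta$ by (Kn). Since $\vdash K\beta\to K\Box\beta$, it also implies
$\ed\M(\Box\beta\land\gamma_i)$, to which \eqref{eq:back} applies. For the converse
we show by induction on $n$ that
\[
\vdash\Box\beta\land\bigwedge_{i=1}^n\M(\Box\beta\land\gamma_i)
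\to\ed\Bigl(K\beta\land\bigwedge_{i=1}^n\M\gamma_i\Bigr).
\]
The case $n=0$ is (Kn). For the step, apply (Un) with
$\phi=\bigwedge_{i=1}^n\M\gamma_i$ and $\gamma=\gamma_{n+1}$, noting that
$\vdash\ed\phi\to\phi$ by \eqref{eq:back}. Finally, (Per) moves $\alpha$ under
$\ed$.

We now argue by induction on formulas. All modalities are normal, so provable
equivalents may be interchanged, and it suffices to treat one modality applied to
a flat formula $\phi$. For $\ed\phi$, write $\phi$ as a disjunction of formulas
$\alpha\land K\beta\land\bigwedge_i\M\gamma_i$, distribute $\ed$, and use
\eqref{eq:red}. This also handles $\eb$.

For $\star\phi$ with $\star\in\{K,\Box,B_a\}$, write $\phi$ as a conjunction of
clauses $\alpha\lor\pi$, where $\pi$ is a Boolean combination of formulas $K\beta$,
and distribute $\star$. In $\mathsf{S5}$, $\pi$ implies $K\pi$ and $\lnot\pi$
implies $K\lnot\pi$. Since $\vdash K\psi\to\star\psi$, reasoning by cases on $\pi$
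gives
\[
\vdash\star(\alpha\lor\pi)\leftrightarrow(\star\alpha\lor\pi).
\]
Here $K\alpha$ and $\Box\alpha$ are flat, and $B_a\alpha$ is equivalent to the flat
formula $K\boxdot_a\alpha$ by Lemma~\ref{lem:der}(a).
\end{proof}

A \textbf{frame} is a nonempty preordered set $(W,\le)$ with a subset $V_a$ for
each agent. Write $\up w=\{u:w\le u\}$, and call $w$ \emph{maximal} if $w\le u$
implies $u\le w$. We take the upward closed sets as open and put
$\cI_a=\{A:A\cap V_a=\emptyset\}$. This ideal is local, and
\[
w\in|\boxdot_a\alpha|\quad\text{iff}\quad \up w\cap V_a\subseteq|\alpha|.
\]
An \textbf{$S$-frame} is a frame in which $V_a$ is upward closed if $\RB\in S_a$,
meets every $\up w$ if $\wF\in S_a$, and consists of maximal points if
$\CB\in S_a$. Any valuation makes an $S$-frame into an $S$-model. For (RB), a set
disjoint from an open set has closure disjoint from it. Condition (wF) is
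immediate. For (CB), if $w$ is maximal then $\up w\subseteq\cl(\{w\})$, so no
nowhere dense set contains $w$.

Let $\Lambda$ be $\SL_S$, $\DL_S$, or an extension of $\DL_S$ by further axioms,
and let $\Gamma$ be a maximal $\Lambda$-consistent set in the language of
$\Lambda$. The \textbf{canonical frame} of $\Gamma$ is given by
\begin{align*}
W&=\{\Delta\text{ maximal consistent}:\phi\in\Delta\text{ whenever }K\phi\in\Gamma\},\\
V_a&=\{\Delta\in W:\phi\in\Delta\text{ whenever }B_a\phi\in\Gamma\},\\
\Delta\le\Delta'&\quad\text{iff}\quad\phi\in\Delta'\text{ whenever }\Box\phi\in\Delta .
\end{align*}
Note that $\Gamma\in W$.

\begin{lemma}\label{lem:can}
The canonical frame is an $S$-frame. For every $\Delta\in W$:
\begin{enumerate}
\item[(a)] $K\phi$, $\Box\phi$, or $B_a\phi$ belongs to $\Delta$ iff $\phi$ belongs
to every member of $W$, $\up\Delta$, or $V_a$, respectively;
\item[(b)] if $\Lambda$ includes $\DL_S$, then $\boxdot_a\alpha\in\Delta$ iff
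$\alpha$ belongs to every member of $\up\Delta\cap V_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
By $\mathsf{S4}$, the relation $\le$ is a preorder. By $\mathsf{S5}$, the members
of $W$ agree on formulas $K\phi$. They also agree on formulas $B\phi$, since
$\vdash B\phi\leftrightarrow KB\phi$. This gives the forward directions of (a).
Conversely, if $\star\phi\notin\Delta$ for $\star\in\{K,\Box,B\}$, then by normality
$\{\psi:\star\psi\in\Delta\}\cup\{\lnot\phi\}$ is consistent. Any maximal consistent
extension lies in $W$, because $\vdash K\psi\to\star\psi$, and is the required
counterexample.

The same reasoning shows that if no member of $\up\Delta\cap V$ omits $\chi$, then
\[
\{\phi:\Box\phi\in\Delta\}\cup\{\psi:B\psi\in\Delta\}\cup\{\lnot\chi\}
\]
is inconsistent. By normality, in that case
\begin{equation}\label{eq:comp}
\Box\phi\in\Delta\quad\text{and}\quad B(\phi\to\chi)\in\Delta
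\quad\text{for some }\phi .
\end{equation}

We check the frame conditions. Assume (RB), and let $\Delta\in V$ and
$\Delta\le\Delta'$. If $B\phi\in\Gamma$, then $B\Box\phi\in\Gamma$, so
$\Box\phi\in\Delta$ and $\phi\in\Delta'$. Hence $\Delta'\in V$. Assume (wF). If
$\up\Delta\cap V$ were empty, \eqref{eq:comp} with $\chi=\bot$ would put both
$\Box\phi$ and $\Diamond\lnot\phi$ in $\Delta$. Assume (CB), and let $\Delta\in V$,
$\Delta\le\Delta'$, and $\Box\phi\in\Delta'$. Then $\Delta$ contains
$\Box\phi\lor\Box\lnot\Box\phi$ but not the second disjunct, so $\phi\in\Delta$.
Hence $\Delta'\le\Delta$.

For (b), suppose that $\boxdot\alpha\in\Delta$ and $\Delta'\in\up\Delta\cap V$.
Lemma~\ref{lem:der}(b) gives $\boxdot\alpha\in\Delta'$, and (Tr) then gives
$\alpha\in\Delta'$. Conversely, suppose that no member of $\up\Delta\cap V$ omits
$\alpha$, and take $\phi$ as in \eqref{eq:comp} with $\chi=\alpha$. In a flat
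equivalent of $\phi$, replace each constituent $K\gamma$ by $\top$ or $\bot$
according to whether it belongs to $\Gamma$. The result is a local formula $\beta$
such that $\phi\leftrightarrow\beta$ belongs to every member of $W$. By (a),
$\Box\beta$ and $B(\beta\to\alpha)$ belong to $\Delta$. Now apply
Lemma~\ref{lem:der}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Soundness is Lemma~\ref{lem:sound}. Extend a given consistent set to a maximal one
$\Gamma$, and equip its canonical frame with $v(p)=\{\Delta:p\in\Delta\}$. We claim
that $(\Delta,W)\models\phi$ iff $\phi\in\Delta$. For $\SL_S$ this follows by
induction from Lemma~\ref{lem:can}(a). For $\DL_S$, induction using both parts of
that lemma gives $|\alpha|=\{\Delta:\alpha\in\Delta\}$. The claim follows for flat
formulas, and then for all formulas by Lemmas~\ref{lem:sound} and~\ref{lem:flat}.
So both systems are strongly complete. A static theorem of $\DL_S$ is valid, and
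is therefore provable in $\SL_S$.

To obtain finite models, let $\phi\in\Gamma$ be flat. Let $\Sigma$ be the finite
set consisting of the local formulas from which $\phi$ is built and all their
local subformulas. Let $t(\Delta)$ record three things: the set $\Delta\cap\Sigma$,
the set $\{a:\Delta\in V_a\}$, and whether $\Delta$ is maximal. Put
\[
T(\Delta)=\{t(\Delta'):\Delta\le\Delta'\},\qquad g(\Delta)=(t(\Delta),T(\Delta)).
\]
On the finite set $g[W]$, let $g(\Delta)\preceq g(\Delta')$ mean that
$T(\Delta')\subseteq T(\Delta)$, with equality required if $\Delta$ is maximal. This
relation implies $t(\Delta')\in T(\Delta)$. In particular, if $\Delta$ is maximal
then so is $\Delta'$. It follows that $\preceq$ is a preorder and that $g$ sends
maximal points to maximal points. Moreover $g$ is monotone, so the first
coordinates of the points above $g(\Delta)$ are exactly the members of $T(\Delta)$.

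These facts show that $g[W]$, with the sets $g[V_a]$, is an $S$-frame. Make
$p\in\Sigma$ true at $g(\Delta)$ iff $p\in\Delta$. By the description of first
coordinates and Lemma~\ref{lem:can}, induction gives $g(\Delta)\in|\alpha|$ iff
$\alpha\in\Delta$, for $\alpha\in\Sigma$. Hence $(g(\Gamma),g[W])\models\phi$. The
size of $g[W]$ is bounded by a computable function of $\phi$, so
Lemma~\ref{lem:flat} and a finite search decide consistency.
\end{proof}

\subsection{Weaker notions of belief}\label{sec:weak}

In this subsection there is one agent. The weaker semantics of \cite{BO} use
scenarios $(x,U,V)$ with an open \emph{doxastic range} $V\subseteq U$. On the
\emph{exact} reading, $B\phi$ says that $\phi$ holds throughout $V$. On the
\emph{almost everywhere} reading, it says that the points of $V$ where $\phi$ fails
form a nowhere dense set. We let effort move from $(x,U,V)$ to $(x,U',V\cap U')$,
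for open $U'$ with $x\in U'\subseteq U$.

\begin{corollary}
$\DL_{\{\RB\}}$ is sound and strongly complete for the exact reading,
$\DL_{\{\RB,\wF\}}$ for the exact reading with $V$ dense in $U$, and
$\DL_{\{\RB,\CB\}}$ for the almost everywhere reading.
\end{corollary}

\begin{proof}
Truth at $(x,U,V)$ is truth at $(x,U)$ in the subspace $U$, with the ideal of sets
whose intersection with $V$ is empty or, respectively, nowhere dense. Both ideals
are local, and both meet (RB), since $\cl(A)\cap V\subseteq\cl(A\cap V)$. The first
meets (wF) when $V$ is dense, and the second meets (CB). This proves soundness. For
completeness use the scenario $(\Gamma,W,V)$ in the canonical frame. There $V$ is
open by (RB), and dense under (wF). Under (CB) it has no nonempty nowhere dense
subset, so the two readings agree.
\end{proof}

The remaining case in \cite{BO}, the exact reading with $V\ne\emptyset$, is covered
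by taking $\lnot B\bot$ as a premise. This formula cannot be made an axiom, since
effort may falsify it.

We next show that for every profile but the strongest, effort adds expressive
power.

\begin{proposition}\label{pro:elim}
With one agent, every formula is equivalent over $S$-models to a static formula if
and only if $S=\{\RB,\wF,\CB\}$.
\end{proposition}

\begin{proof}
For the nowhere dense ideal, $|\boxdot\alpha|=|\Box\Diamond\Box\alpha|$, so every
flat formula has a static equivalent. This recovers the elimination theorem of
\cite{BOV}.

For the converse, let $W=\{w,u,w',u'\}$ with $w\le u$ and $w'\le u'$. Make $p$ true
at $w$ and $w'$ only, and make all other primitive propositions false. If
$\CB\notin S$, take $V=\{w,u,u'\}$. Otherwise add $u\le w$ and $u'\le w'$, and take
$V=\{w,u,u'\}$ if $\RB\notin S$, or else $V=\{w,u\}$ if $\wF\notin S$. In each case
we have an $S$-frame. Exchanging primed and unprimed points preserves the topology
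and the valuation, and $\val{K\phi}^W$ and $\val{B\phi}^W$ are always $\emptyset$ or
$W$. By induction, the extension of each static formula under $W$ is invariant
under the exchange. But $\boxdot\lnot p$ is true at $(w',W)$ and false at $(w,W)$.
\end{proof}

\section{Category and Measure}\label{sec:cm}

Let $X$ be a nonempty Polish space, and let $\mu_1,\dots,\mu_k$, with $k\ge1$, be
Borel probability measures of \emph{full support}, meaning that each is positive on
all nonempty open sets. There are now $k+1$ agents. Agent $c$ neglects the meager
sets, and agent $a\in\{1,\dots,k\}$ neglects the subsets of Borel $\mu_a$-null sets.
By a \emph{model on $X$} we mean this space and these ideals together with a
valuation. The belief operator of $\SEL$ is available as $K\Diamond\Box$, so all
three classical standards are expressible.

The ideals are closed under countable unions and hence local. They meet (wF), by
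full support and the Baire category theorem, and $\cI_c$ also meets (CB). We
therefore let $\CM$ be $\DL_S$ for the profile with $S_c=\{\wF,\CB\}$ and
$S_1=\dots=S_k=\{\wF\}$. Let $\CM^+$ be its extension by
\[
\text{(BP)}\qquad \vdash B_c(\boxdot_c\alpha\lor\boxdot_c\lnot\alpha).
\]
This scheme says that $c$ is sure that some evidence would settle her opinion about
$\alpha$. It is not provable in $\CM$: it fails in a frame with two mutually related
points, both in every $V_a$, that disagree about $p$.

\begin{theorem}\label{thm:polish}
Let $X$ be a nonempty Polish space with Borel probability measures
$\mu_1,\dots,\mu_k$ of full support, $k\ge1$. Then $\CM$ is sound for the models on
$X$, and $\CM^+$ is sound for those with Borel valuations. Both systems are
decidable, and the following are equivalent.
\begin{enumerate}
\item[(a)] There is a nonempty open subset of $X$, without isolated points, on which
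the measures are pairwise singular.
\item[(b)] $\CM$ is strongly complete for the models on $X$.
\item[(c)] $\CM^+$ is strongly complete for the models on $X$ with Borel valuations.
\item[(d)] At least one of the two systems is complete for its respective class.
\end{enumerate}
\end{theorem}

For example, (a) holds for $\mathbb R^n$ with a standard Gaussian measure, whose
null sets are the Lebesgue null sets. It also holds for the space of infinite
sequences of coin tosses, when the agents $1,\dots,k$ take the tosses to be
independent and assign the coin distinct biases in $(0,1)$.

\subsection{Partitions}

Throughout this subsection, $X$ has no isolated points and the measures are pairwise
singular. Put $\mu=\mu_1+\dots+\mu_k$.

We use the following classical facts \cite{Ke}. A finite Borel measure on $X$ is
inner regular with respect to closed sets and outer regular with respect to open
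sets. The space $X$ has a totally bounded compatible metric, which we fix. A
nonempty open set, with a meager set removed, still includes a Cantor set. We also
use Bernstein's construction, in the form that $X$ can be partitioned into any
nonzero countable number of sets, each meeting every Cantor set (see
\cite[Section~4]{BFD}). Each part of such a partition has nonmeager intersection
with every nonempty open set.

Only countably many points have positive measure, so $X$ has a countable dense
$\mu$-null subset. By outer regularity, this is included in a $\mu$-null $G_\delta$
set $X_c$, which is comeager. Using singularity to divide the rest, we obtain a
Borel partition
\[
X=X_c\cup X_1\cup\dots\cup X_k
\qquad\text{with } X\setminus X_a\in\cI_a\text{ for every agent }a.
\]
Countable subsets of $X_c$ belong to all the ideals. A closed subset of $X_a$, for
$a\ne c$, misses the dense set $X_c$. Inner regularity and full support therefore
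give:
\begin{quote}
$(*)$\quad If $a\ne c$, then every nonempty open set includes a closed nowhere dense
set $C\subseteq X_a$ with $\mu_a(C)>0$.
\end{quote}

The first lemma divides $X$ into dense pieces, prescribing which agents neglect each
piece.

\begin{lemma}\label{lem:color}
Let $(E_j)_{j\in J}$ be a countable family of sets of agents, with every agent in
some $E_j$. There is a partition $(Y_j)_{j\in J}$ of $X$ into dense sets such that,
for every nonempty open $O$ and every agent $a$,
\[
O\cap Y_j\notin\cI_a\quad\text{iff}\quad a\in E_j .
\]
If $c\in E_j$ for just one $j$, the partition can be taken to be Borel.
\end{lemma}

\begin{proof}
We first partition each $X_a$ into sets $X_{a,j}$, indexed by those $j$ with
$a\in E_j$, so that $O\cap X_{a,j}\notin\cI_a$ for all nonempty open $O$. For $a=c$,
keep $X_c$ whole if there is one index, and otherwise intersect it with the parts of
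a Bernstein partition. For $a\ne c$, enumerate the pairs $(j,O)$ with $a\in E_j$ and
$O$ a nonempty member of a countable base. At each pair use $(*)$ to choose a set
inside $O$ that avoids the finitely many closed nowhere dense sets already chosen,
and put it into $X_{a,j}$. Assign what remains of $X_a$ to any one part.

Since $X_c$ meets each nonempty open set in an infinite set, a similar enumeration
gives pairwise disjoint countable dense sets $D_j\subseteq X_c$. Let $D$ be their
union, and put
\[
Y_j=D_j\cup\bigcup_{a\in E_j}(X_{a,j}\setminus D).
\]
The set $D$ belongs to every ideal, so $O\cap Y_j\notin\cI_a$ when $a\in E_j$. When
$a\notin E_j$, we have $Y_j\subseteq D\cup(X\setminus X_a)\in\cI_a$. Only the
Bernstein partition introduces sets that are not Borel.
\end{proof}

The second lemma is a version of the dissection lemma of McKinsey and Tarski
\cite{MT} in which the remainder is prescribed up to a null set.

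\begin{lemma}\label{lem:dissect}
Let $O$ be open, let $C\subseteq O$ be nonempty, closed, and nowhere dense, and let
$\varepsilon>0$. There are pairwise disjoint nonempty open subsets of $O\setminus C$
of diameter less than $\varepsilon$, grouped into nonempty finite families
$\cG_1,\cG_2,\dots$, such that the remainder $F=O\setminus\bigcup_m\bigcup\cG_m$
satisfies:
\begin{enumerate}
\item[(a)] $C\subseteq F$ and $\mu(F\setminus C)=0$;
\item[(b)] each neighborhood of each point of $F$ includes a member of $\cG_m$ for
all sufficiently large $m$.
\end{enumerate}
Moreover, $\mu\bigl(\bigcup_{m\ge2}\bigcup\cG_m\bigr)\le\mu(O)/2$.
\end{lemma}

\begin{proof}
We construct open sets $R_m$, beginning with $R_1=O\setminus C$, so that
\begin{equation}\label{eq:inv}
C\ \subseteq\ O\setminus\bigcup_{i<m}\bigcup\cG_i\ \subseteq\ \cl(R_m).
\end{equation}
This holds for $m=1$ because $C$ is nowhere dense, and it ensures that $R_m$ is
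nonempty.

Given $R_m$, partition it into finitely many nonempty Borel pieces of diameter less
than $\varepsilon/(2m)$. In each piece choose a nonempty closed set $Z$ carrying at
least half its measure. These closed sets have pairwise disjoint open neighborhoods
$N_Z\subseteq R_m$ of diameter less than $\varepsilon/m$. Choose a continuous
$h\colon X\to[0,1]$ equal to $1$ on $Z$ and to $0$ outside $N_Z$. Choose $r\in(0,1)$
with $\mu(\{h=r\})=0$, and put $G_Z=\Int(\{h\ge r\})$. Then
$Z\subseteq G_Z$ and $\cl(G_Z)\subseteq N_Z$, the boundary of $G_Z$ is null, and
$G_Z=\Int(\cl(G_Z))$. Let $\cG_m$ consist of the sets $G_Z$, and put
\[
R_{m+1}=R_m\setminus\bigcup_{G\in\cG_m}\cl(G).
\]

To verify \eqref{eq:inv} for $m+1$, let $x\in O$ lie in no member of
$\cG_1,\dots,\cG_m$. Then $x\in\cl(R_m)$. If $x$ lies in none of the finitely many
closures just removed, then $x\in\cl(R_{m+1})$. Otherwise $x\in\cl(G)\setminus G$ for
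some $G\in\cG_m$. Small neighborhoods of $x$ lie in $R_m$ and miss the other
closures, and none is included in $\cl(G)$, since $G=\Int(\cl(G))$. So again
$x\in\cl(R_{m+1})$.

We have $\mu(R_{m+1})\le\mu(R_m)/2$. The set $F\setminus C$ is covered by
$\bigcap_mR_m$ and countably many null boundaries, which proves (a). Every point of
$R_m$ is within $\varepsilon/m$ of some $G\in\cG_m$, and these sets have diameter less
than $\varepsilon/m$. Since $F\subseteq\cl(R_m)$, this proves (b). The last assertion
holds because all families after the first lie in $R_2$.
\end{proof}

\subsection{Completeness}

We transfer the canonical frame to $X$ by labeling nested open sets. Iterated
dissection goes back to \cite{MT}, and labeling the points that survive every stage
by a limit of earlier labels is the method of \cite{Kr,GH}. What we must add is
control of all the ideals at once.

\begin{proposition}\label{pro:realize}
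Suppose that $X$ has no isolated points and the measures are pairwise singular. Every
$\CM$-consistent set is satisfied in a model on $X$, and every $\CM^+$-consistent set
is satisfied in one with a Borel valuation.
\end{proposition}

\begin{proof}
Extend the set to a maximal consistent $\Gamma$, and form its canonical frame in the
relevant system. By Lemma~\ref{lem:can}, each $\Delta\in W$ has a countable set of
\emph{witnesses} $\wit(\Delta)\subseteq\up\Delta$ that contains:
\begin{itemize}
\item $\Delta$ itself, and a member of each $V_a$;
\item for each $\Box\alpha\notin\Delta$, a set omitting $\alpha$;
\item for each $\boxdot_a\alpha\notin\Delta$, a member of $V_a$ omitting $\alpha$.
\end{itemize}
Likewise, choose a countable $W_0\subseteq W$ containing $\Gamma$ and, for each
$K\alpha\notin\Gamma$, a set omitting $\alpha$.

\medskip\noindent\emph{Construction.}
We define countably many nonempty open sets, called \emph{cells}, each with a depth
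and a label in $W$. At depth $0$ take pairwise disjoint cells, one labeled by each
member of $W_0$. Let $U$ be their union. We define $f\colon U\to W$ by processing each
cell $O$, of depth $n$ and label $\Delta$, as follows.

If $\Delta$ is maximal in the preorder, call $O$ \emph{final}. Apply
Lemma~\ref{lem:color} with $J=\wit(\Delta)$ and
$E_{\Delta'}=\{a:\Delta'\in V_a\}$, and let $f$ take the value $\Delta'$ on
$O\cap Y_{\Delta'}$.

Otherwise, form $C\subseteq O$ from one point of $X_c$ together with, for each
$a\ne c$ such that $\Delta\in V_a$, one set supplied by $(*)$. Apply
Lemma~\ref{lem:dissect} with $\varepsilon=1/(n+1)$, and let $f$ take the value $\Delta$
on the remainder $F_O$. Choose a sequence $\Delta_1,\Delta_2,\dots$ in $\wit(\Delta)$
that lists every member infinitely often and has $\Delta_1\in V_c$. The members of
$\cG_m$ become cells of depth $n+1$ with label $\Delta_m$. Since $V_c$ consists of
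maximal points, the members of $\cG_1$ are final.

This defines $f$ except on the set $L$ of points that lie in a cell of every depth.
For $x\in L$, let $\Delta^0\le\Delta^1\le\cdots$ be the labels of those cells. Fix an
enumeration $\phi_0,\phi_1,\dots$ of all formulas, independent of $x$, and decide their
membership in $f(x)$ in turn. Put $\phi_i$ into $f(x)$ iff, for infinitely many $n$,
the set $\Delta^n$ contains $\phi_i$ and agrees with the decisions already made. By
induction,
\begin{equation}\label{eq:limit}
\text{on any finite set of formulas, $f(x)$ agrees with $\Delta^n$ for infinitely many $n$.}
\end{equation}
Thus $f(x)$ is maximal consistent and belongs to $W$. Also $\Delta^n\le f(x)$ for each
$n$, since $\Box\phi\in\Delta^n$ puts $\phi$ in all later labels.

\medskip\noindent\emph{Claim 1. If a cell $O$ has label $\Delta$, then
$f[O]\subseteq\up\Delta$. The set $O\cap f^{-1}(\Delta)$ is nonempty, and it is not in
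$\cI_a$ if $\Delta\in V_a$.}

The inclusion follows from the construction. For a final cell the rest follows from
Lemma~\ref{lem:color}, as $\Delta\in\wit(\Delta)$. For any other cell we have
$\Delta\notin V_c$, and the rest follows from the choice of $C\subseteq F_O$.

\medskip\noindent\emph{Claim 2. For each agent $a$, the set
$\{x\in U:f(x)\notin V_a\}$ belongs to $\cI_a$.}

The part of this set lying in final cells is a countable union of members of $\cI_a$,
by Lemma~\ref{lem:color}. The rest lies in $L$ and the remainders $F_O$.

Suppose $a=c$. Every neighborhood of a point of $L$, or of a remainder, includes a
cell, and every cell includes a final cell. So the final cells have dense open union in
$U$, and the rest of $U$ is nowhere dense.

Suppose $a\ne c$. If the label of a nonfinal cell $O$ is not in $V_a$, then its set $C$
misses $X_a$, so $\mu_a(F_O)=0$ by Lemma~\ref{lem:dissect}(a). By the last assertion of
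that lemma, the total $\mu$-measure of the nonfinal cells at least halves from each
depth to the next. Hence $\mu(L)=0$. This proves the claim.

\medskip\noindent\emph{Claim 3. Let $x\in U$, and let $\theta$ be $\Box\alpha$ or
$\boxdot_a\alpha$. If $\theta\in f(x)$, then $x$ lies in a cell whose label contains
$\theta$. If $\theta\notin f(x)$, then for each open $N$ with $x\in N\subseteq U$, the
set $\{y\in N:\alpha\notin f(y)\}$ is nonempty, and it is not in $\cI_a$ if
$\theta=\boxdot_a\alpha$.}

Suppose first that $x$ lies in a final cell $O$ with label $\Delta$. Then
$\up f(x)=\up\Delta$, so $f(x)$ and $\Delta$ agree on $\theta$ by
Lemma~\ref{lem:can}. If they omit $\theta$, take the corresponding witness
$\Delta'\in\wit(\Delta)$ and apply Lemma~\ref{lem:color} to $N\cap O\cap Y_{\Delta'}$.

If $x\in F_O$, then $f(x)$ is the label of $O$. If this label omits $\theta$, then by
Lemma~\ref{lem:dissect}(b), $N$ includes a cell labeled by the corresponding witness.
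Apply Claim~1 to that cell.

If $x\in L$, then by \eqref{eq:limit} it lies in arbitrarily small nonfinal cells whose
labels agree with $f(x)$ on $\theta$. If $\theta\notin f(x)$, choose such a cell inside
$N$. It includes a cell labeled by the corresponding witness, and Claim~1 applies
again.

\medskip\noindent\emph{Truth.}
Put $v(p)=\{x\in U:p\in f(x)\}$. We show by induction that
\[
|\alpha|\cap U=\{x\in U:\alpha\in f(x)\}.
\]
Only the cases $\theta=\Box\alpha$ and $\theta=\boxdot_a\alpha$ need attention. If
$\theta\notin f(x)$, then $x\notin|\theta|$ by Claim~3 and the induction hypothesis. If
$\theta\in f(x)$, choose a cell $O\ni x$ whose label contains $\theta$, and use Claim~1
and Lemma~\ref{lem:can}. For $\theta=\Box\alpha$ they give $O\subseteq|\alpha|$. For
$\theta=\boxdot_a\alpha$ they give
$O\setminus|\alpha|\subseteq\{y\in U:f(y)\notin V_a\}$, which belongs to $\cI_a$ by
Claim~2. In both cases $x\in|\theta|$.

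Since $W_0\subseteq f[U]\subseteq W$, we also have $U\subseteq|\alpha|$ iff
$K\alpha\in\Gamma$. Choose $x$ with $f(x)=\Gamma$. Then $(x,U)$ satisfies exactly those
flat formulas that belong to $\Gamma$. By Lemmas~\ref{lem:sound} and~\ref{lem:flat}, it
satisfies all of $\Gamma$.

\medskip\noindent\emph{Borel valuations.}
Suppose that the system is $\CM^+$. If $\Delta\le\Delta'$ and both lie in $V_c$, then
$\Delta$ contains $\boxdot_c\alpha\lor\boxdot_c\lnot\alpha$ for every $\alpha$. By
Lemma~\ref{lem:can}(b), $\Delta$ and $\Delta'$ agree on local formulas. They therefore
agree on flat formulas, and so are equal. Thus
\begin{equation}\label{eq:unique}
\text{no point of $V_c$ has another point of $V_c$ above it.}
\end{equation}
For maximal $\Delta$, the members of $\wit(\Delta)$ are mutually related, so exactly one
lies in $V_c$. We may therefore use Borel partitions in all final cells. The remainders
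and $L$ are Borel. Finally, for a given pattern of membership on $\phi_0,\dots,\phi_i$,
the points lying in cells with that pattern at infinitely many depths form a $G_\delta$
set. By induction on $i$, the set $\{x\in L:\phi_i\in f(x)\}$ is Borel. Hence every
$v(p)$ is Borel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polish}]
Soundness and decidability of $\CM$ follow from Theorem~\ref{thm:main}. Under a Borel
valuation every $|\alpha|$ is Borel, so it differs from some open set $O$ by a meager
set. Then $O\subseteq|\boxdot_c\alpha|$ and
$X\setminus\cl(O)\subseteq|\boxdot_c\lnot\alpha|$. The boundary of $O$ is meager, so (BP)
is valid.

Scheme (BP) is also valid on every frame satisfying \eqref{eq:unique}. For the canonical
frames of $\CM^+$, this property passes to the finite frames in the proof of
Theorem~\ref{thm:main}. Indeed, if $\Delta,\Delta'\in V_c$ and
$g(\Delta)\preceq g(\Delta')$, then $T(\Delta')=T(\Delta)$, and $t(\Delta')$ is the value
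of $t$ at a point of $V_c$ above $\Delta$, which must be $\Delta$. So
$g(\Delta')=g(\Delta)$. The same bounded search therefore decides $\CM^+$.

Assume (a). The open set in question is Polish, and the normalized restrictions of the
measures have full support. Its meager and null subsets are the same whether computed in
it or in $X$, and truth at $(x,U)$ depends only on the model restricted to $U$. So
Proposition~\ref{pro:realize} gives (b) and (c), each of which implies (d).

Finally, assume (d), and consider the following formula in distinct primitive
propositions $q,p_1,\dots,p_k$:
\[
K(\Diamond q\land\Diamond\lnot q)\ \land\
\bigwedge_{a=1}^k B_a\Bigl(p_a\land\bigwedge_{1\le b\le k,\ b\ne a}\lnot p_b\Bigr).
\]
It is satisfiable on the frame whose points are the $k+1$ agents, all mutually related,
with $V_a=\{a\}$. This frame validates $\CM^+$, so the formula is consistent in both
systems. By (d), it holds at some $(x,U)$ in a model on $X$. The first conjunct says that
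$v(q)$ and its complement are both dense in $U$, so $U$ has no isolated points. The
second says that the restrictions of the measures to $U$ are carried by pairwise disjoint
sets. This is (a).
\end{proof}

Taking the three standards one at a time gives the following.

\begin{corollary}\label{cor:three}
Let $X$ be a Polish space whose isolated points are not dense, and let $\mu$ be a Borel
probability measure of full support. In each row below, the one-agent systems $\SL_S$
and $\DL_S$ are sound and strongly complete, in their respective languages, for the
space $X$ with the indicated ideal and arbitrary valuations.
\begin{center}
\begin{tabular}{ll}
\toprule
Negligible sets & $S$\\
\midrule
nowhere dense & $\{\RB,\wF,\CB\}$\\
meager & $\{\wF,\CB\}$\\
$\mu$-null & $\{\wF\}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Soundness follows from Lemma~\ref{lem:sound}. By Theorem~\ref{thm:main}, a consistent
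set is satisfied in some $S$-model. Rewrite $B$ as $K\Diamond\Box$, $B_c$, or $B_1$,
according to the row, and give each of the agents $c,1$ that does not occur the nowhere
dense ideal. The resulting model validates $\CM$ for $k=1$, so the rewritten set is
$\CM$-consistent. The complement of the closure of the isolated points witnesses
condition (a) of Theorem~\ref{thm:polish}, which now applies.
\end{proof}

\section{Conclusion and Discussion}\label{sec:dis}

The three optional principles were introduced in \cite{BO} on epistemological grounds.
Corollary~\ref{cor:three} shows that they also account for all the differences between
the logics of the classical notions of ``almost everywhere'' on the real line, even when
evidence is allowed to change. Giving up responsible belief takes us from nowhere dense
sets to meager sets, and giving up confident belief as well takes us to null sets. The
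first row is close to what the methods of \cite{BOV,Kr,BBF} already provide. The new
content lies mainly in the other two rows and in their combination.

No axiom of $\CM$ is devoted to linking the beliefs of different agents. Under condition
(a) of Theorem~\ref{thm:polish}, every law of our language that relates category to
measure therefore follows from the schemes that each obeys separately. Borel valuations
affect the two unequally: they add (BP) for category and no further scheme for measure.

Two features of the semantics are essential to our proofs. First, the ideals must be
local. If $A$ is locally negligible but not negligible, then (Tr) fails under the range
$X$ when $v(p)=X\setminus A$. This happens, for instance, with the finite subsets of an
infinite discrete space, and we have not axiomatized effort over such ideals. Second,
any open set may serve as a range, and the range built in
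Proposition~\ref{pro:realize} is in general disconnected. Our results do not cover the
semantics in which evidence on the real line must be an interval.

\begin{thebibliography}{99}

\bibitem{BBF} A.~Baltag, N.~Bezhanishvili \& S.~Fern\'andez Gonz\'alez (2019):
\emph{The McKinsey--Tarski theorem for topological evidence logics}.
In: Proc.\ of WoLLIC 2019, Springer, pp.~177--194.

\bibitem{BBOS} A.~Baltag, N.~Bezhanishvili, A.~\"Ozg\"un \& S.~Smets (2016):
\emph{Justified belief and the topology of evidence}.
In: Proc.\ of WoLLIC 2016, Springer, pp.~83--103.

\bibitem{DLLT} A.~Baltag, N.~Gierasimczuk, A.~\"Ozg\"un, A.~L.~Vargas Sandoval \&
S.~Smets (2019): \emph{A dynamic logic for learning theory}.
Journal of Logical and Algebraic Methods in Programming 109.

\bibitem{BOV} A.~Baltag, A.~\"Ozg\"un \& A.~L.~Vargas Sandoval (2017):
\emph{Topo-logic as a dynamic-epistemic logic}.
In: Proc.\ of LORI 2017, Springer, pp.~330--346.

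\bibitem{BFD} G.~Bezhanishvili \& D.~Fern\'andez-Duque (2021):
\emph{The Baire closure and its logic}. arXiv:2102.03564.

\bibitem{Bj} A.~Bjorndahl:
\emph{Topological subset space models for public announcements}. arXiv:1302.4009.

\bibitem{BO} A.~Bjorndahl \& A.~\"Ozg\"un (2017):
\emph{Logic and topology for knowledge, knowability, and belief}.
Extended abstract in: Proc.\ of TARK 2017, arXiv:1707.09978.
Full version: arXiv:1612.02055.

\bibitem{DMP} A.~Dabrowski, L.~S.~Moss \& R.~Parikh (1996):
\emph{Topological reasoning and the logic of knowledge}.
Annals of Pure and Applied Logic 78, pp.~73--110.

\bibitem{FD} D.~Fern\'andez-Duque (2010):
\emph{Absolute completeness of $\mathsf{S4}_u$ for its measure-theoretic semantics}.
In: Advances in Modal Logic 8, College Publications, pp.~100--119.

\bibitem{Ge} K.~Georgatos (1994):
\emph{Knowledge theoretic properties of topological spaces}.
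In: Knowledge Representation and Reasoning under Uncertainty, Springer, pp.~147--159.

\bibitem{GH} R.~Goldblatt \& I.~Hodkinson (2020):
\emph{Strong completeness of modal logics over 0-dimensional metric spaces}.
Review of Symbolic Logic 13. arXiv:1905.03477.

\bibitem{JH} D.~Jankovi\'c \& T.~R.~Hamlett (1990):
\emph{New topologies from old via ideals}.
American Mathematical Monthly 97, pp.~295--310.

\bibitem{Ke} A.~S.~Kechris (1995): \emph{Classical Descriptive Set Theory}. Springer.

\bibitem{Kr} P.~Kremer (2013):
\emph{Strong completeness of S4 for any dense-in-itself metric space}.
Review of Symbolic Logic 6, pp.~545--570.

\bibitem{La} T.~Lando (2012):
\emph{Completeness of S4 for the Lebesgue measure algebra}.
Journal of Philosophical Logic 41, pp.~287--316.

\bibitem{MT} J.~C.~C.~McKinsey \& A.~Tarski (1944): \emph{The algebra of topology}.
Annals of Mathematics 45, pp.~141--191.

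\bibitem{MP} L.~S.~Moss \& R.~Parikh (1992):
\emph{Topological reasoning and the logic of knowledge}.
In: Proc.\ of the 4th TARK, Morgan Kaufmann, pp.~95--105.

\bibitem{St} R.~Stalnaker (2006): \emph{On logics of knowledge and belief}.
Philosophical Studies 128, pp.~169--199.

\end{thebibliography}

\end{document}
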